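# How much can one question remove? A Lévy–Khinchin formula for composable Shannon–Khinchin entropies with bounded loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric entropies that satisfy the first three Shannon–Khinchin axioms, distinguish a fair coin from a sure event, and compose over independent systems by a Kolmogorov–Nagumo product. We classify those for which no yes/no question is guaranteed to remove more than a fixed amount of entropy. Neither a chain rule nor Schur concavity is assumed. The answer is a formula of Lévy–Khinchin type, built on a single escort distribution, with the varentropy as Gaussian term and Rényi entropies as jumps. Within this class, the maximal entropy of two exclusive alternatives is always the Kolmogorov–Nagumo sum of their entropies if and only if the entropy is an Uffink entropy, possibly of infinite order, of an escort distribution.

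## I. Introduction

Information entropy is traditionally explained by counting yes/no questions [1]. The count rests on a simple fact: whatever one asks, at least one of the two answers lowers the Shannon entropy by no more than one bit. In the Shannon–Khinchin (SK) axiomatics [2] this follows from the chain rule, and generalized entropies are commonly characterized by deforming that rule [3–5]. Jizba and Korbel [6] phrased a very general deformation in the Kolmogorov–Nagumo (KN) arithmetic

$$u\oplus_f v=f\big(f^{-1}(u)+f^{-1}(v)\big),\qquad u\otimes_f v=f\big(f^{-1}(u)\,f^{-1}(v)\big).$$

They arrived at the Uffink class

$$S_q^f(P)=f\big(e^{\mathcal R_q(P)}\big),\qquad \mathcal R_q(P)=\frac{\log\sum_i p_i^q}{1-q}.$$

The same class is obtained in Refs. [7, 8] from the Shore–Johnson axioms [9] for the maximum entropy principle (MEP). We include the limits $\mathcal R_1=\mathcal H$, the Shannon entropy, and $\mathcal R_\infty=-\log\max_i p_i$.

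The axioms of Ref. [6] use the product $\otimes_f$, but not the sum $\oplus_f$. For Shannon entropy the sum has a familiar meaning. The effective numbers $e^{\mathcal H}$ of two exclusive alternatives add once their weights are chosen by the MEP [10], and this is the sharp form of the one-bit bound. We therefore ask: *which entropies realize the whole KN arithmetic, and which obey any bound at all on what one question can remove?*

All distributions below are finite. We write $U_n$ for the uniform distribution, $P\times Q$ for the product, and $P^{(\gamma)}$ for the escort distribution $p_i^\gamma/\sum_jp_j^\gamma$. The disjoint mixture

$$P\sqcup_\lambda Q=\big(\lambda P,(1-\lambda)Q\big),\qquad 0<\lambda<1,$$

describes a system that one question reduces to either $P$ or $Q$.

Let $f$ be continuous and strictly increasing on $(0,\infty)$, and let $S$ take values in its range. We call $S$ *admissible* if it is symmetric, $S(U_2)\ne S(U_1)$, and the following hold.

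- **SK1** *Continuity:* $S$ is continuous on each closed simplex.
- **SK2** *Maximality:* $S(P)\le S(U_n)$ if $P$ has $n$ outcomes.
- **SK3** *Expandability:* $S(p_1,\dots,p_n,0)=S(p_1,\dots,p_n)$.
- **I** *Composability:* $S(P\times Q)=S(P)\otimes_f S(Q)$.

Reference [6] also requires *decomposability*, which makes $S(P\sqcup_\lambda Q)$ a function of $\lambda$, $S(P)$ and $S(Q)$. We replace it by an inequality.

- **BL** *Bounded loss:* there is a constant $C\geq1$ such that, for all $P,Q,\lambda$,

$$S(P\sqcup_\lambda Q)\le f(C)\otimes_f\max\{S(P),S(Q)\}.$$

We classify the admissible entropies satisfying BL in Theorem 1, and those realizing $\oplus_f$ in Theorem 2.

The closest earlier classifications are of two kinds. The first assumes that the entropies and weights of the parts determine the entropy of the whole. It includes Ref. [6] and Leinster's characterization of the Hill numbers [11]. We shall see that, for admissible entropies, BL is strictly weaker.

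The second kind assumes Schur concavity. By work of Mu, Pomatto, Strack and Tamuz [12], the additive, expandable, Schur-concave entropies are the mixtures of Rényi entropies; see Proposition II.4 of Ref. [13]. This hypothesis is incomparable with BL. The same authors found that a betweenness axiom selects one- and two-point mixtures among monotone additive statistics [14], which parallels part (c) of our Theorem 2.

Other inequalities lead to much smaller classes. Subadditivity over marginals leaves combinations of the Shannon and Hartley entropies [15], and the triangle inequality for multiplicative symmetric norms leaves the $\ell_p$ norms [16]. The family in Theorem 2 was studied by Ghosh and Basu under the name *logarithmic norm entropy* [17]. To our knowledge its characterization here is new, as is Theorem 1.

Three classical ideas enter the proof. They are Artin's derivation of the triangle inequality for valuations [18], the definitizing polynomials of Krein's theory of indefinite forms [19], and the passage from a maximum principle to a Lévy–Khinchin formula [20]. We prove the versions we need.

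Section II translates the axioms into the arithmetic of partition functions. Section III contains the classification. Section IV treats the addition rule and returns to the Uffink class, and Section V concludes.

## II. Generalized arithmetics and partition functions

Let $S$ be admissible and put $N=f^{-1}\circ S>0$. The sequence $N(U_n)$ is nondecreasing by SK2 and SK3, and multiplicative by I. Squeezing $n^m$ between consecutive powers of $2$ gives $N(U_n)=n^\theta$, with $\theta>0$.

Replacing $f(x)$ by $f(x^\theta)$ preserves $\otimes_f$ [6] and changes only the constant in BL. We therefore fix, throughout the paper, the gauge

$$S(U_n)=f(n),\qquad N=f^{-1}\circ S,\qquad h=\log N. \tag{1}$$

The sum $\oplus_f$ always refers to this $f$.

Decomposability implies BL. To see this, multiply $P$ and $Q$ by a common $U_k$ so that $N(P),N(Q)\ge1$, and let $n=\lceil\max\{N(P),N(Q)\}\rceil$. By SK1 and SK3, $N$ takes every value in $[1,n]$ on $n$ outcomes. Decomposability lets us replace $P$ and $Q$ by such distributions, and SK2 gives $N(P\sqcup_\lambda Q)\le2n\le4\max\{N(P),N(Q)\}$.

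A *partition function* is a nonempty finite sum $x(s)=\sum_i e^{\epsilon_i s}$, with real exponents that may repeat. It determines the distribution $p_i\propto e^{\epsilon_i}$ up to order, and we set $N(x)=N(P)$. Products of partition functions describe independent systems, and sums describe disjoint mixtures. Thus

$$N(xy)=N(x)N(y),\qquad N(ne^{\epsilon s})=n,$$

and BL reads $N(x+y)\le C\max\{N(x),N(y)\}$.

Let $\mathcal E$ be the set of finite sums $\sum_j a_je^{\epsilon_js}$, with real coefficients and *rational* exponents, that are positive for all real $s$. In the rest of this section $S$ is admissible and satisfies BL.

**Lemma 1.** *For all partition functions, $N(x+y)\le N(x)+N(y)$. Moreover, $N$ extends from partition functions with rational exponents to a multiplicative, subadditive map $\mathcal E\to[0,\infty)$ with $N(ae^{\epsilon s})=a$.*

**Proof:** Iterating BL over the $n+1$ terms of the binomial expansion gives

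$$N(x+y)^n\le C^{\lceil\log_2(n+1)\rceil}\max_j\binom nj N(x)^jN(y)^{n-j}\le C^{\lceil\log_2(n+1)\rceil}\,[N(x)+N(y)]^n .$$

Taking $n$th roots and letting $n\to\infty$ proves the first claim.

Extend $N$ to positive rational coefficients by homogeneity. Suppose that $x$ and $x'$ have the same exponents and that $|a_j'/a_j-1|<\delta$, with $\delta<1$ rational. The coefficients of $x'-(1-\delta)x$ lie in $(0,2\delta a_j)$, so

$$N(x')\le N(x)+2\delta\sum_ja_j .$$

Hence, for each fixed set of exponents, $N$ extends continuously to positive real coefficients. Multiplicativity and subadditivity pass to the limit.

By Pólya's theorem [21], a polynomial that is positive on $[0,\infty)$ acquires positive coefficients when multiplied by a high power of $1+z$. So every $x\in\mathcal E$ has a multiplier $y=(1+e^{s/n})^k$ for which $xy$ has positive coefficients. Put $N(x)=N(xy)/N(y)$. Passing to common multipliers shows that this is well defined, multiplicative and subadditive. ∎

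The extension could conceivably vanish at irrational coefficients. This is what happens for the modulus of $x$ at a suitable complex $s$. We now exclude it.

**Lemma 2.** *$N>0$ on $\mathcal E$.*

**Proof:** Suppose that $N(x_0)=0$. After multiplying by an exponential, write $x_0=\pi(e^{s/d})$, where $d$ is a positive integer and $\pi$ is an even polynomial with $\pi(0)\neq0$. Then $\pi$ is nonconstant and has no real root.

For each $n$, put $z=e^{s/(nd)}$ and factor $\pi(z^n)$ into positive irreducible quadratics in $z$. One factor has $N=0$. Let $\zeta_n$ be a root of it. Along a subsequence, $\zeta_n^n=\omega$ is a fixed nonreal root of $\pi$.

If $y\in\mathcal E$ is a Laurent polynomial in $z$, write $y[\zeta_n]$ for its value at $z=\zeta_n$. Division by the quadratic factor shows that

$$y[\zeta_n]=0\quad\Longrightarrow\quad N(y)=0. \tag{2}$$

In particular $\omega$ is not a root of unity. Otherwise (2) would apply to a partition function $1+z^n+\dots+z^{n(m-1)}$.

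Since $\omega$ is nonreal, finitely many powers $1,\omega,\dots,\omega^D$ generate $\mathbb C$ as a convex cone. So, for some constant $B$, every $v\in\mathbb C$ can be written as

$$v=\sum_{j=0}^Da_j\omega^j,\qquad 0\le a_j\le B|v|. \tag{3}$$

By Dirichlet's approximation theorem, there are integers $1\le j_n\le\sqrt n$ for which the argument of $\zeta_n^{j_n}$ tends to $0$. Its modulus $|\omega|^{j_n/n}$ tends to $1$. Thus $\zeta_n^{j_n}=e^{\xi_n}$ with $\xi_n\to0$, and $\xi_n\ne0$ because $\omega$ is not a root of unity. Pass to a subsequence with $\xi_n/|\xi_n|\to\xi$. For $j\in\mathbb Z$ and $\tau\in\mathbb R$,

$$\zeta_n^{\,nj+j_n\lfloor\tau/|\xi_n|\rfloor}\longrightarrow\omega^je^{\tau\xi}.$$

Let $\Sigma$ be the additive semigroup generated by these limits. The map $(\tau,\tau')\mapsto e^{\tau\xi}+\omega e^{\tau'\xi}$ has invertible differential at the origin. So $\Sigma$ contains a disc and, by taking multiples, arbitrarily large discs. Rounding up the coefficients in (3) shows that every complex number lies within a fixed distance of $\Sigma$. These two facts give $\Sigma=\mathbb C$.

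In particular $-1\in\Sigma$. Hence there are partition functions $y_n=1+z^{l_1(n)}+\dots+z^{l_k(n)}$, with $k$ fixed, such that $y_n[\zeta_n]\to0$.

The partition function $y_*=\sum_{j=0}^Dz^{nj}=\sum_{j=0}^De^{js/d}$ does not depend on $n$. Represent $(y_*y_n)[\zeta_n]$ by (3), so that the coefficients $a_j$ tend to $0$. For large $n$, the sum $y_*y_n-\sum_ja_jz^{nj}$ has positive coefficients and vanishes at $\zeta_n$. By (2) and subadditivity,

$$N(y_*)N(y_n)\le\sum_ja_j\longrightarrow0 .$$

But $N(y_*)>0$, and SK1 bounds $N$ away from zero on distributions with $k+1$ outcomes. This is a contradiction. ∎

Let $\mathcal F$ be the multiplicative group of quotients of elements of $\mathcal E$. It consists of the rational functions of some $e^{s/n}$ that are finite and positive on $\mathbb R$. By Lemma 2, $N$ extends multiplicatively to $\mathcal F$. Taking common denominators shows that it remains subadditive, so it is convex.

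We write $\epsilon_\pm(x)=\lim_{s\to\pm\infty}s^{-1}\log x(s)$. For a partition function these are the largest and smallest exponents.

## III. Classification of entropies with bounded loss

Let $\mathcal V(\rho)=\sum_i\rho_i\log^2\rho_i-\mathcal H(\rho)^2$ be the varentropy. Define the nonnegative functionals

$$\Delta_q=\frac{q+1}{q-1}\,(\mathcal H-\mathcal R_q),\qquad \Delta_1=\mathcal V,\qquad \Delta_\infty=\mathcal H-\mathcal R_\infty ,$$

where the last two are limits of the first.

**Theorem 1.** *In the gauge (1), the admissible entropies satisfying BL are exactly*

$$S(P)=f\!\left[\exp\!\left(\mathcal H(\rho)-\int_{(0,\infty]}\Delta_q(\rho)\,\mu(dq)\right)\right],\qquad \rho=P^{(\gamma)}, \tag{4}$$

*where $0<\gamma<\infty$ and $\mu$ is a finite nonnegative Borel measure on $(0,\infty]$. The pair $(\gamma,\mu)$ is unique. Every such entropy satisfies*

$$S(P\sqcup_\lambda Q)\le S(P)\oplus_fS(Q), \tag{5}$$

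*and therefore BL with $C=2$.*

It is convenient to rewrite (4). Let $x$ be a partition function of $P$, let $K=\log x$, and put

$$T_su=u(s)-u(\gamma)-(s-\gamma)u'(\gamma).$$

Direct computation gives

$$\mathcal H(\rho)=K(\gamma)-\gamma K'(\gamma),\qquad \mathcal V(\rho)=\gamma^2K''(\gamma),$$

$$(q-1)[\mathcal H(\rho)-\mathcal R_q(\rho)]=T_{q\gamma}K,\qquad \Delta_\infty(\rho)=\gamma\,[\epsilon_+(x)-K'(\gamma)].$$

Hence (4) is equivalent to

$$h(x)=L(K)-c\,\epsilon_+(x),\qquad L(u)=u(\gamma)+(c-\gamma)u'(\gamma)-\sigma u''(\gamma)-\int T_su\;\nu(ds). \tag{6}$$

Here $\sigma=\gamma^2\mu\{1\}$ and $c=\gamma\mu\{\infty\}$. The measure $\nu$ on $(0,\infty)\setminus\{\gamma\}$ is the image of $(q+1)(q-1)^{-2}\mu(dq)$, for $q\ne1,\infty$, under $q\mapsto q\gamma$. Finiteness of $\mu$ becomes

$$\int\min\{(s-\gamma)^2,|s-\gamma|\}\,\nu(ds)<\infty. \tag{7}$$

The expression $u(\gamma)-L(u)$ is the generator of a Lévy process on the inverse-temperature axis, evaluated at $\gamma$.

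**Proof of Theorem 1:** In Steps 1–5, $S$ is admissible and satisfies BL.

*Step 1: linearization.* Let $\mathcal B$ be the algebra of real rational functions of some $e^{s/n}$ that are bounded on $\mathbb R$. Its elements are analytic on $\mathbb R$ and continuous on $[-\infty,\infty]$. For $u\in\mathcal B$ and small $|\tau|$ we have $1+\tau u\in\mathcal F$. By convexity,

$$L(u)=\lim_{\tau\downarrow0}\frac{N(1+\tau u)-1}{\tau}$$

is finite and sublinear in $u$, and $L(1)=1$. Multiplicativity gives

$$N(1+\tau u)\,N(1-\tau u)=N(1-\tau^2u^2)=1+\tau^2L(-u^2)+o(\tau^2).$$

At first order this says that $L(u)+L(-u)=0$, so $L$ is linear. Inserting the tangent inequalities $N(1\pm\tau u)\ge1\pm\tau L(u)>0$ then gives

$$L(u^2)\le L(u)^2. \tag{8}$$

Multiplicativity also gives, for $w\in\mathcal F$ and $v/w\in\mathcal B$,

$$\frac{d}{d\tau}h(w+\tau v)\Big|_{\tau=0}=L(v/w). \tag{9}$$

*Step 2: the escort order.* By SK1 we can fix $n$ so large that $z=e^{s/n}$ satisfies $N(1+z^2)=N(1+z^{-2})>1$. Put $t=z/(1+z)\in\mathcal B$.

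Every nonnegative $w\in\mathcal B$ is a sum of two squares in $\mathcal B$. Indeed, if $w=R(e^{s/m})$, then $R(Y^2)$ is nonnegative for all real $Y$, so it is a sum of two squares of real rational functions of $Y$. At $Y=e^{s/(2m)}$ these functions are bounded by $\sqrt w$. Thus $w=|u|^2$ with $u\in\mathcal B+i\mathcal B$.

Extend $L$ complex-linearly, and choose complex $(\alpha_0,\alpha_1)\ne0$ with $L((\alpha_0+\alpha_1t)u)=0$. Applying (8) to the real and imaginary parts gives $L(|\alpha_0+\alpha_1t|^2w)\le0$. Consequently

$$M(w)=\begin{pmatrix}L(w)&L(tw)\\L(tw)&L(t^2w)\end{pmatrix}$$

is not positive definite.

The matrices $M(w)$ with $w\ge0$ form a convex cone. Separating it from the open cone of positive definite matrices yields a nonzero positive semidefinite $G$ with $\operatorname{tr}GM(w)\le0$. Equivalently, there is a nonzero polynomial $g$ of degree at most two, nonnegative on $\mathbb R$, such that

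$$L(g(t)w)\le0\qquad\text{for all nonnegative }w\in\mathcal B. \tag{10}$$

If $g$ had no zero in $[0,1]$, the choice $w=1/g(t)$ would give $L(1)\le0$. So we may take $g(t)=(t-t_0)^2$ with $t_0\in[0,1]$.

Suppose that $t_0=0$. For $a>0$, the function $z^2/(1+az^2)$ is $t^2$ times a nonnegative element of $\mathcal B$. By (9) and (10), $h(1+az^2)$ is nonincreasing in $a$. Since $h(1+az^2)\le\log(1+a)$, letting $a\downarrow0$ gives $h(1+z^2)\le0$, contrary to the choice of $n$. The same argument with $z^{-2}$ excludes $t_0=1$. Hence $t_0=t(\gamma)$ for some real $\gamma$.

*Step 3: the Lévy measure.* Put $\eta=(t-t_0)/t'(\gamma)$. By (10), $w\mapsto-L(\eta^2w)$ is a positive functional on $\mathcal B$. This algebra contains the polynomials in $t$, so it is dense in $C[-\infty,\infty]$. By the Riesz theorem, the functional is integration against a finite measure $\kappa$ on $[-\infty,\infty]$.

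For $u\in\mathcal B$, apply this to $w=[u-u(\gamma)-u'(\gamma)\eta]/\eta^2\in\mathcal B$. Put $\sigma=\kappa\{\gamma\}/2$, and $\nu=\eta^{-2}\kappa$ off $\gamma$. For some constant $b_0$ we obtain

$$L(u)=u(\gamma)+b_0u'(\gamma)-\sigma u''(\gamma)-\int[u-u(\gamma)-u'(\gamma)\eta]\,d\nu . \tag{11}$$

Let $J=[\gamma-1,\gamma+1]$. Formula (11) extends $L$ to functions that are continuous on $[-\infty,\infty]$ and $C^2$ on $J$. The extension is bounded in the norm $\|u\|_\infty+\|u\|_{C^2(J)}$.

Suppose that $w\in\mathcal F$ and that $w$ and $1/w$ are bounded. Along $w_\tau=1+\tau(w-1)$, $0\le\tau\le1$, both $h(w_\tau)$ and $L(\log w_\tau)$ start at $0$ and have derivative $L((w-1)/w_\tau)$. Therefore

$$h(w)=L(\log w). \tag{12}$$

Apply (12) to $w=(1+ae^s)/(1+e^s)$ with $0<a\le1$. The left side is at most $\log2-h(1+e^s)$. The right side equals

$$O(1)+\int_{J^c}(-\log w)\,d\nu ,$$

uniformly in $a$. As $a\downarrow0$, monotone convergence gives $\nu\{+\infty\}=0$ and $\int_{J^c}\log(1+e^s)\,d\nu<\infty$. Using $e^{-s}$ gives the same conclusions at $-\infty$.

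So $\nu$ lives on $\mathbb R\setminus\{\gamma\}$ and satisfies (7). We may then replace $\eta$ by $s-\gamma$ in (11), at the price of changing $b_0$ to another constant $b$:

$$L(u)=u(\gamma)+bu'(\gamma)-\sigma u''(\gamma)-\int T_su\;\nu(ds).$$

This defines $L$ on all $C^2$ functions of at most linear growth.

*Step 4: recovering the entropy.* The map $w\mapsto h(w)-L(\log w)$ is a homomorphism $\mathcal F\to\mathbb R$. By (12), it vanishes on the kernel of the surjection $(\epsilon_+,\epsilon_-):\mathcal F\to\mathbb Q^2$. It therefore equals $-c_+\epsilon_++c_-\epsilon_-$ for two real constants $c_\pm$.

By dominated convergence, $h(1+ae^{\pm s})\to-c_\pm$ as $a\downarrow0$. Since $h(1+ae^{\pm s})\le\log(1+a)$, both constants are nonnegative. The identity $h(e^s)=0$ gives $b=c_+-c_--\gamma$. With $K=\log x$, we conclude that

$$h(x)=[K(\gamma)-\gamma K'(\gamma)]-\sigma K''(\gamma)-\int T_sK\,\nu(ds)-c_+[\epsilon_+-K'(\gamma)]-c_-[K'(\gamma)-\epsilon_-]. \tag{13}$$

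Both sides are continuous in the exponents of a partition function, the left by SK1 and the right by (7). So (13) holds for all partition functions. For these $K$ is convex, and the four subtracted terms are nonnegative.

*Step 5: vanishing probabilities.* Take $x=2+e^{-Es}$ and let $E\to\infty$. By SK1 and SK3, $h(x)\to\log2$. The first bracket in (13) is the Shannon entropy of the distribution proportional to $(1,1,e^{-E\gamma})$.

If $\gamma<0$, this bracket tends to $0$, which is impossible.

If $\gamma=0$, it equals $\log3$. In this case

$$K''(0)=\tfrac{2E^2}9,\quad \epsilon_+-K'(0)=\tfrac E3,\quad K'(0)-\epsilon_-=\tfrac{2E}3,\quad T_sK=\log\tfrac{2+e^{-Es}}3+\tfrac{Es}3\quad(s\ne0)$$

all tend to infinity. By Fatou's lemma, $h(x)$ either equals $\log3$ identically or tends to $-\infty$. This is again impossible.

Hence $\gamma>0$. The first bracket tends to $\log2$, so each subtracted term tends to $0$. Since $K'(\gamma)-\epsilon_-\to\infty$, we have $c_-=0$. Since $\liminf T_sK\ge\log(3/2)$ for $s\le0$, Fatou's lemma gives $\nu(-\infty,0]=0$. This proves (6), with $c=c_+$.

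*Step 6: sufficiency.* Now let $S$ be given by (4). Symmetry, SK3 and I are immediate. SK2 and (1) hold because $\Delta_q\ge0$, with equality on uniform distributions.

For SK1, fix the number $n$ of outcomes. The escort map and each $\Delta_q$ are continuous on the closed simplex. For $q\notin[\frac12,2]$ we have $\Delta_q\le3\log n$. For $q\in[\frac12,2]$, Taylor's formula gives $\Delta_q(\rho)=(q+1)\mathcal V(\rho^{(q')})/(2q'^2)$ for some $q'$ between $1$ and $q$, so $\Delta_q\le6\max\mathcal V$. Dominated convergence proves SK1.

To prove (5), use (6) to define $h$ and $N=e^h$ on all exponential sums with positive real coefficients. For two such sums put

$$r=\frac{x(\gamma)}{x(\gamma)+y(\gamma)},\qquad \phi(s)=\log\frac{x(s)\,y(\gamma)}{y(s)\,x(\gamma)},\qquad \chi=\log(1-r+re^\phi)-r\phi .$$

The function $\chi$ is nonnegative and vanishes exactly where $\phi$ does. Moreover,

$$\log(x+y)=r\log x+(1-r)\log y+\mathcal H(r,1-r)+\chi .$$

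Applying $L$ yields

$$h(x+y)=r\,h(x)+(1-r)\,h(y)+\mathcal H(r,1-r)-\Gamma(x,y), \tag{14}$$

where $\Gamma$ is a sum of three nonnegative terms,

$$\Gamma=\sigma r(1-r)\phi'(\gamma)^2+\int\chi\,d\nu+c\,\big[\max\{\epsilon_+(x),\epsilon_+(y)\}-r\epsilon_+(x)-(1-r)\epsilon_+(y)\big].$$

By Jensen's inequality, the first three terms on the right of (14) sum to at most $\log[N(x)+N(y)]$. This proves (5). Equality holds if and only if

$$\phi=0\ \ \nu\text{-a.e.},\qquad \sigma\phi'(\gamma)=0,\qquad c\,[\epsilon_+(x)-\epsilon_+(y)]=0,\qquad \frac{x(\gamma)}{y(\gamma)}=\frac{N(x)}{N(y)}. \tag{15}$$

*Step 7: uniqueness.* For any representation (6), $e^h$ is multiplicative, homogeneous and continuous in positive coefficients. It therefore agrees on $\mathcal F$ with the extension of Section II. Differentiating shows that its $L$ agrees on $\mathcal B$ with the functional of Step 1, which depends only on $N$.

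By (6), $L(u)\le0$ whenever $u\ge0$ and $u(\gamma)=0$. Suppose that two orders $\gamma\ne\tilde\gamma$ were possible, with corresponding functions $\eta$ and $\tilde\eta$. Then $u=\eta^2/(\eta^2+\tilde\eta^2)$ would give $1=L(u)+L(1-u)\le0$. So $\gamma$ is unique.

The identity $-L(\eta^2w)=2\sigma w(\gamma)+\int w\eta^2d\nu$ then determines $\sigma$ and $\nu$. The entropy of one biased coin determines $c$. ∎

Axioms SK1–SK3 do not force a sure event to have the least entropy. Adding this requirement simplifies the formula.

**Corollary 1.** *The admissible entropies that satisfy BL and $S\ge S(U_1)$ are exactly those with*

$$h(P)=\int_{[1,\infty]}\mathcal R_q\big(P^{(\gamma)}\big)\,m(dq),$$

*where $\gamma>0$ and $m$ is a probability measure.*

**Proof:** Take $\rho=(1-\delta,\delta)$ and let $\delta\downarrow0$. The ratio $\Delta_q/\mathcal H$ tends to infinity for $q\le1$. For $q>1$ it tends to $(q+1)/(q-1)$, read as $1$ at $q=\infty$. If $h\ge0$, Fatou's lemma gives $\mu(0,1]=0$ and $\int\frac{q+1}{q-1}\,d\mu\le1$. Let $m=\frac{q+1}{q-1}\mu$ on $(1,\infty]$, and place the remaining mass at $q=1$. For the converse, take $\mu=\frac{q-1}{q+1}m$. ∎

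Two examples show that BL and Schur concavity are incomparable. The entropy $\mathcal H(P^{(2)})$ satisfies BL. It is not Schur concave, since it tends to $0$ when one face of a fair coin is split into many equal parts.

Conversely, $h=\frac12(\mathcal R_{1/3}+\mathcal R_{1/2})$ is admissible and Schur concave, but violates BL. Let $P$ have $n^4$ outcomes of probability $n^{-8}$ and one outcome carrying the rest. Then $h(P)$ and $h(U_n)$ are both $\log n+O(1)$, whereas $h(P\sqcup_{1/2}U_n)=\frac32\log n+O(1)$.

## IV. Addition rule and the maximum entropy principle

Suppose that the conditional distributions $P$ and $Q$ on two disjoint sets of states are known, but their weights are not. The MEP selects $\lambda$ by maximizing $S(P\sqcup_\lambda Q)$. We now determine when the maximum reaches the bound (5).

**Theorem 2.** *Let $S$ be admissible and satisfy BL, in the gauge (1). The following are equivalent.*

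*(a) For all $P$ and $Q$,*

$$\max_{0<\lambda<1}S(P\sqcup_\lambda Q)=S(P)\oplus_fS(Q).$$

*(b) For one coin $P=(p,1-p)$ with $p\notin\{0,\frac12,1\}$, and one $\lambda$,*

$$S(P\sqcup_\lambda U_1)=S(P)\oplus_fS(U_1).$$

*(c) There is $C'>0$ such that, for all $P,Q,\lambda$,*

$$S(P\sqcup_\lambda Q)\ge f(C')\otimes_f\min\{S(P),S(Q)\}.$$

*(d) There are $\gamma>0$ and $q\in[1,\infty]$ such that $S(P)=S_q^f(P^{(\gamma)})$ for all $P$.*

Since (a) implies BL, the equivalence of (a) and (d) needs only admissibility. Orders $0<q<1$ are included in (d), because $\mathcal R_q(P)=\mathcal R_{1/q}(P^{(q)})$.

**Proof of Theorem 2:** Clearly (a) implies (b).

*(d) implies (a) and (c).* The escort of $P\sqcup_\lambda Q$ is $P^{(\gamma)}\sqcup_rQ^{(\gamma)}$, and $r$ runs through $(0,1)$ with $\lambda$. For $q\ne1,\infty$,

$$N(P\sqcup_\lambda Q)=\big[r^qN(P)^{1-q}+(1-r)^qN(Q)^{1-q}\big]^{1/(1-q)}. \tag{16}$$

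At $r=N(P)/[N(P)+N(Q)]$ this equals $N(P)+N(Q)$, which with (5) gives (a). The right side increases with $N(P)$ and $N(Q)$, so it is at least $e^{\mathcal R_q(r,1-r)}\min\{N(P),N(Q)\}$. This gives (c) with $C'=1$. The orders $1$ and $\infty$ follow by taking limits.

*(c) implies (b).* By homogeneity and the continuity of (6) in the coefficients, (c) holds for sums with positive real coefficients. Let $x=1+e^{-s}$ and $y=N(x)e^{\epsilon s}$, with $\epsilon$ chosen so that $y(\gamma)=x(\gamma)$. Then $N(y)=N(x)$. By (14) and (c),

$$\Gamma(x^k,y^k)=\frac{\sigma k^2\phi'(\gamma)^2}{4}+\int\log\cosh\frac{k\phi}{2}\,d\nu+\frac{ck}{2}\,|\epsilon_+(x)-\epsilon_+(y)|$$

stays bounded as $k\to\infty$. This forces the first three conditions in (15). Replacing $y$ by $e^{\epsilon s}$ preserves them, and the fourth holds by the choice of $\epsilon$. This is (b).

*(b) implies (d).* Put $x=(\lambda p)^s+(\lambda-\lambda p)^s$ and $y=(1-\lambda)^s$. Conditions (15) hold, and $\phi''>0$ because the coin is biased. So $\phi$ has at most one zero $\beta$ other than $\gamma$. Hence $\nu=a\delta_\beta$, where $a=0$ if there is no such positive zero.

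By (6), the last two conditions in (15) give

$$0=L(\phi)=[c-\gamma+a(\beta-\gamma)]\,\phi'(\gamma)-\sigma\phi''(\gamma). \tag{17}$$

If $\sigma>0$, then $\phi'(\gamma)=0$ by (15), and (17) fails. Thus $\sigma=0$, and three cases remain.

1. Suppose that $c>0$. Then $\phi'$ increases to $\epsilon_+(x)-\epsilon_+(y)=0$, so $\phi'<0$ and $a=0$. Equation (17) gives $c=\gamma$. Therefore $h=K(\gamma)-\gamma\epsilon_+$, which is $\mathcal R_\infty$ of the escort.
2. Suppose that $c=0$ and $a>0$. Then $\phi$ has two zeros, so $\phi'(\gamma)\ne0$. Equation (17) gives $a=\gamma/(\beta-\gamma)$, so $\beta>\gamma$. Therefore $h=[\beta K(\gamma)-\gamma K(\beta)]/(\beta-\gamma)$, which is $\mathcal R_{\beta/\gamma}$ of the escort.
3. Suppose that $c=a=0$. Then $h$ is the Shannon entropy of the escort, and (17) gives $\phi'(\gamma)=0$. ∎

The Uffink class itself is singled out by the position of the maximum. Each alternative must receive a weight proportional to its effective number of states.

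**Corollary 2.** *An admissible entropy satisfying BL equals $S_q^f$ for some $q\in(0,\infty]$ if and only if (b) holds with $\lambda=N(P)/[N(P)+1]$.*

**Proof:** Formula (16) with $\gamma=1$, and its limits, shows that every $S_q^f$ has this property. Conversely, this weight and (15) give $x(1)/y(1)=N(P)=x(\gamma)/y(\gamma)$, so $\phi(1)=0$.

In cases 1 and 3 the only zero of $\phi$ is $\gamma$, hence $\gamma=1$. In case 2, either $\gamma=1$ and $h=\mathcal R_\beta$, or $\beta=1$ and $h=\mathcal R_\gamma$. ∎

For admissible entropies this recovers the characterization in Ref. [6], with the min-entropy as an endpoint. Indeed, assume decomposability, which implies BL, and choose a coin with $N(P)=3/2$. Then $P\times U_2$ and $U_3$ have equal entropy. So do $(P\times U_2)\sqcup_{3/5}U_2$ and $U_3\sqcup_{3/5}U_2=U_5$. Hence $N(P\sqcup_{3/5}U_1)=5/2$, and Corollary 2 applies.

## V. Conclusions

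For admissible entropies, any finite bound on the guaranteed loss from one question improves itself to one bit and forces the representation (4). The escort distribution, which generalized chain rules usually postulate, is a consequence of this bound. Its order is the point at which the linearized entropy obeys a maximum principle.

Requiring the MEP to realize KN addition leaves the two-parameter family $S_q^f(P^{(\gamma)})$. Maximizing such a functional under linear constraints on $P$ is the same as maximizing an Uffink entropy of $\rho=P^{(\gamma)}$ under escort constraints of order $1/\gamma$. The full arithmetic thus leads to one kind of the nonlinear constraints that Ref. [6] proposed for further study. We make no claim that the larger classes satisfy the Shore–Johnson axioms.

Two extensions are not covered by our proofs. One is the degenerate case $S(U_2)=S(U_1)$, where $N$ is no longer homogeneous of degree one and the convexity argument is unavailable. The other is inference with nonuniform priors, where the partition functions depend on two variables.
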